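# False Eliminations in Parallel Adaptive Survivor Selection: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Pei, Nelson, and Hunter (2022) asserts that a boundary calibrated for a known standard still controls the expected false elimination rate when the standard is estimated by averaging the surviving systems. We sought a simpler proof. None can be given at full strength, because *the theorem is false as stated*: it fails at every nominal level $\alpha\in(0,1)$, even for a rescaling of the boundary used in that paper. We then prove two corrected versions. If the standard accumulates the survivors' average increments, the asserted bound holds under the original hypotheses, by a short induction. If the original standard is kept, it suffices to widen the boundary by a factor depending only on $\alpha<1/2$. At $\alpha=0.05$, a factor of $1.8$ works for any number of systems, and $1.07$ works when that number is sufficiently large.

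**Keywords:** stochastic simulation • ranking and selection • false elimination rate • boundary crossing

## 1. Introduction

We study the sequential screening of $k$ simulated systems with unknown means $\mu_1,\ldots,\mu_k$, where larger is better. The bisection version of parallel adaptive survivor selection (bi-PASS) discards a system once its cumulative output falls far enough below the average of the systems still in contention. Theorem 1 of Pei et al. (2022) states that, with equal means, each system is discarded with probability at most $\alpha$, provided that Brownian motion crosses the elimination boundary with probability at most $\alpha$.

The obstacle is visible with three numbers. If the cumulative outputs are $-4,1,3$ and the first system is discarded, the average moves from $0$ to $2$. The second system goes from one unit above the standard to one unit below it without any new data. *Every elimination moves every survivor toward the boundary, and the total displacement does not vanish as $k$ grows.* We turn this observation into a counterexample and then show how to remove the displacement or pay for it.

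Section 2 reviews related work, and Section 3 states the published claim. Section 4 refutes it, Section 5 proves the two corrections, and Section 6 concludes.

## 2. Background

Pei et al. (2018) introduced screening against an adaptive standard, and Pei et al. (2020) evaluated bi-PASS empirically. The model and procedure below are those of Pei et al. (2022), whose boundary comes from Fan et al. (2016). Their proof is in an online appendix that we have not seen, so we do not identify the step at which it fails. Our counterexample uses only the published statement. We know of no earlier correction.

Several ideas used here are familiar elsewhere. Absorptions that push the remaining particles toward a barrier are studied in systemic risk, for example by Nadtochiy and Shkolnikov (2019). Standardizing the data from each stage to obtain independent normal variables is a common device in adaptive trials (Lehmacher and Wassmer 1999). The induction in Section 5.1 is a form of Abel summation with monotone weights, as used for maximal inequalities by Shorack and Smythe (1976). Apart from textbook probability, our only external result is the Gaussian isoperimetric inequality, which is needed only in Section 5.2.

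## 3. Preliminaries

Throughout, $\mathcal W$ is a standard Brownian motion and $\alpha\in(0,1)$. The following three assumptions together are Assumptions 1–6 of Pei et al. (2022), in their normalization.

**Assumption 1 (Synchronized Independent Output).** *System $i$ has cumulative output $\mathcal B_i(t)=\mathcal W_i(t)+t\mu_i$, where $\mathcal W_1,\ldots,\mathcal W_k$ are independent standard Brownian motions on a common clock.*

**Assumption 2 (Boundary).** *The function $g:[0,\infty)\to[0,\infty)$ is nondecreasing and satisfies*

$$\Pr\{\mathcal W(t)\le -g(t)\text{ for some real }t\ge0\}\le\alpha. \tag{1}$$

*If any negative drift is added to $\mathcal W$, this probability becomes one.*

**Assumption 3 (Equal Means).** *We have $\mu_1=\cdots=\mu_k=0$.*

For $t=0,1,2,\ldots$, synchronized bi-PASS uses the statistics and contender sets

$$S_i(t)=\mathcal B_i(t)-m(t),\qquad m(t)=\frac1{|Q(t)|}\sum_{j\in Q(t)}\mathcal B_j(t), \tag{2}$$

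$$Q(t)=\{j:S_j(s)>-g(s)\text{ at every inspection time }s<t\}. \tag{3}$$

Here $m(t)$ is the quantity written $t\widehat\mu(t)$ by Pei et al. (2022). System $i$ is *eliminated* at the first $t$ with $S_i(t)\le-g(t)$. The *expected false elimination rate* (EFER) is the probability of eventual elimination, averaged over the systems with the largest mean.

Because $\mathcal W(0)=0$ and $\alpha<1$, (1) forces $g(0)>0$. The contenders' statistics sum to zero, so $Q(t)$ is never empty. Also, $Q(t)$ is determined by the output up to the preceding inspection.

**Published Claim** (Pei et al. 2022, Theorem 1). *Under Assumptions 1–3, for every $k$ and $i$,*

$$\Pr\{S_i(t)\le-g(t)\text{ for some }t=0,1,2,\ldots\}\le\alpha. \tag{4}$$

To separate the effect of new data from that of eliminations, define the accumulated average increment

$$A(t)=\sum_{s=1}^t\frac1{|Q(s)|}\sum_{j\in Q(s)}\bigl[\mathcal B_j(s)-\mathcal B_j(s-1)\bigr]. \tag{5}$$

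**Lemma 1.** *On every sample path of (2)–(3),*

$$m(t)\ge A(t)+g(0)\left(1-\frac{|Q(t)|}{k}\right).$$

**Proof.** Put $J=m-A$, so that $J(0)=0$. Since $\sum_{j\in Q(t-1)}S_j(t-1)=0$,

$$J(t)-J(t-1)=\frac1{|Q(t)|}\sum_{j\in Q(t)}S_j(t-1)=\sum_{j\in Q(t-1)\setminus Q(t)}\frac{-S_j(t-1)}{|Q(t)|}.$$

Each term in the last sum is at least $g(0)/k$. Summing over time gives the result. □

## 4. Failure of the EFER Guarantee for Synchronized bi-PASS

For a positive integer $N$, let

$$g_N(t)=\sqrt N\,g(t/N).$$

By Brownian scaling, $g_N$ satisfies Assumption 2 whenever $g$ does, with the same crossing probability in (1). The published claim therefore covers every $g_N$.

**Theorem 1.** *Let Assumptions 1–3 hold, with $g$ continuously differentiable and with equality in (1). Let $p_{k,N}$ be the probability that (2)–(3), run at integer times with boundary $g_N$, eliminates system 1. Then*

$$\liminf_{k,N\to\infty}p_{k,N}>\alpha.$$

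*In particular, (4) fails for $g_N$ whenever $k$ and $N$ are both sufficiently large.*

**Proof.** By scaling, we may instead use the boundary $g$ and inspect at times $0,1/N,2/N,\ldots$. Definition (5) and Lemma 1 carry over with steps of length $1/N$. All limits below are along an arbitrary sequence with $k,N\to\infty$.

*Step 1: The noise in the standard vanishes.* At grid times $t$, let

$$A_i(t)=\sum_{0<s\le t}\mathbf 1\{i\in Q(s)\}\bigl[A(s)-A(s-1/N)\bigr],$$

where $s$ ranges over the grid. This is a martingale whose increment at $s$ has conditional variance $\mathbf 1\{i\in Q(s)\}/(N|Q(s)|)$. These variances sum over $i$ to $1/N$, so by symmetry each has mean $1/(Nk)$. Hence

$$\mathrm E[A_i(t)^2]=t/k. \tag{6}$$

When $i\in Q(t)$, we have $A_i(t)=A(t)$, and Lemma 1 gives

$$S_i(t)\le\mathcal W_i(t)-A_i(t)-g(0)\left(1-\frac{|Q(t)|}k\right). \tag{7}$$

*Step 2: The displacement does not vanish.* Set

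$$\rho=\Pr\{\mathcal W(1)\le-g(1)-1\}>0,\qquad \delta=g(0)\rho/2.$$

By (7), every system $j$ with $\mathcal W_j(1)\le-g(1)-1$ and $|A_j(1)|\le1$ is eliminated at or before time 1. The fraction of systems meeting the first condition tends to $\rho$ in probability. By (6), the expected fraction violating the second is at most $1/k$. Thus, with probability tending to one,

$$g(0)\left(1-\frac{|Q(t)|}k\right)\ge\delta\quad\text{at all grid times }t>1. \tag{8}$$

*Step 3: Passage to the limit.* By (6) and Doob's maximal inequality,

$$\Pr\Bigl\{\max_{t\le k^{1/4}}|A_1(t)|>k^{-1/4}\Bigr\}\le k^{-1/4}.$$

Combine this with (7) and (8). Outside an event of vanishing probability, system 1 is eliminated whenever

$$\mathcal W_1(t)\le-g(t)+\delta\mathbf 1\{t>1\}-k^{-1/4}\quad\text{at some grid time }t\le k^{1/4}. \tag{9}$$

Consider the event

$$E=\bigl\{\mathcal W_1(t)<-g(t)+\delta\mathbf 1\{t>1\}\text{ for some real }t>0\bigr\}.$$

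On $E$, left continuity shows that the inequality holds with a positive margin throughout some interval. Therefore (9) holds for all large $k$ and $N$, and Fatou's lemma gives $\liminf p_{k,N}\ge\Pr(E)$.

*Step 4: We have $\Pr(E)>\alpha$.* A Brownian path that touches $-g$ almost surely passes strictly below it. This follows from the strong Markov property at the first contact, the differentiability of $g$, and $\liminf_{u\downarrow0}\mathcal W(u)/u=-\infty$. The paths that touch $-g$ therefore contribute exactly $\alpha$ to $\Pr(E)$.

Next consider the conditions

$$\mathcal W_1>-g\text{ on }[0,3],\qquad \mathcal W_1(2)<-g(2)+\delta,\qquad \mathcal W_1(3)>0.$$

They define a nonempty open set of continuous paths starting at zero, so they hold with positive probability. Independently, with probability $1-\alpha$,

$$\mathcal W_1(3+u)-\mathcal W_1(3)>-g(u)\quad\text{for all }u\ge0.$$

Since $g(u)\le g(3+u)$, a path satisfying both displays never touches $-g$, yet it belongs to $E$. Hence $\Pr(E)>\alpha$. □

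**Corollary 1.** *The published claim is false for every $\alpha\in(0,1)$. It fails for rescalings $g_N$ of the boundary of Fan et al. (2016),*

$$g(t)=\sqrt{[c+\log(t+1)](t+1)}, \tag{10}$$

*with a suitable $c>0$.*

**Proof.** This function is smooth, strictly increasing, and $o(t)$. The last property gives the negative-drift condition in Assumption 2. It remains to obtain equality in (1). Put

$$C=\sup_{t\ge0}\left\{\frac{\min(\mathcal W(t),0)^2}{t+1}-\log(t+1)\right\}.$$

By the laws of the iterated logarithm at zero and infinity, this supremum is almost surely positive, finite, and attained. The probability in (1) is thus $\Pr\{C\ge c\}$. Touching implies strict crossing almost surely, as in Step 4, so $C$ has no atoms. Consequently, $\Pr\{C\ge c\}$ takes every value in $(0,1)$, and Theorem 1 applies. □

**Remark 1.** The boundary $g_N$ is exactly what Corollary 1 of Pei et al. (2022) prescribes for output variance $\sigma^2=N$, after standardizing the output. That corollary therefore fails with (10) itself when the calibration is exact and $k$ and $\sigma^2$ are large. Their proof of Theorem 2 invokes the argument for their Theorem 1. Their Theorem 3 averages over all $k$ systems without elimination and is unaffected.

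## 5. Corrected Guarantees for Synchronized bi-PASS

Section 5.1 changes the standard and keeps the boundary. Section 5.2 keeps the standard and changes the boundary.

### 5.1. EFER with an Incremental Standard

Lemma 1 suggests replacing $m(t)$ by $A(t)$. The *incremental procedure* uses

$$S_i^\circ(t)=\mathcal B_i(t)-A(t),$$

where $A$ is given by (5) and $Q$ by (3) with $S^\circ$ in place of $S$. It agrees with bi-PASS up to and including the first elimination. The sum of the contenders' statistics starts at zero, is unchanged by sampling, and increases when systems are removed. Thus $Q(t)$ is again never empty.

The next result gives the bound in (4) for this procedure, without requiring equal means.

**Theorem 2.** *Let Assumption 1 hold, let $g$ be positive and nondecreasing, and suppose $\mu_i=\max_j\mu_j$. For every $k$ and every horizon $n\le\infty$,*

$$\Pr\{S_i^\circ(t)\le-g(t)\text{ for some integer }t\le n\}\le\Pr\{\mathcal W(t)\le-g(t)\text{ for some integer }t\le n\}.$$

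*In particular, under Assumption 2, the incremental procedure has $\mathrm{EFER}\le\alpha$.*

**Proof.** Write $\xi_j(t)=\mathcal W_j(t)-\mathcal W_j(t-1)$ and $a_t=\sqrt{1-1/|Q(t)|}$, so that $1>a_0\ge a_1\ge\cdots\ge0$. If $i\in Q(t)$ and $|Q(t)|\ge2$, put

$$Z_t=\frac1{a_t}\Bigl(\xi_i(t)-\frac1{|Q(t)|}\sum_{j\in Q(t)}\xi_j(t)\Bigr).$$

Otherwise put $Z_t=\xi_i(t)$. Given the output through time $t-1$, the set $Q(t)$ is fixed and $Z_t$ is standard normal. Hence $Z_1,Z_2,\ldots$ are independent standard normal variables.

Compare the two distances to the boundary,

$$x_t=Z_1+\cdots+Z_t+g(t),\qquad y_t=S_i^\circ(t)+g(t).$$

Suppose that $x_t>0$ for all $t\le n$. We show by induction that $y_t>a_tx_t$ for all $t\le n$. This holds at zero because $y_0=x_0>0$ and $a_0<1$. If it holds before time $t$, then $i\in Q(t)$. Since $\mu_i$ is maximal and $g$ is nondecreasing,

$$y_t-y_{t-1}\ge a_tZ_t+g(t)-g(t-1)\ge a_t(x_t-x_{t-1}).$$

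Adding $y_{t-1}>a_{t-1}x_{t-1}\ge a_tx_{t-1}$ completes the induction.

Thus system $i$ survives through time $n$ whenever $Z_1+\cdots+Z_t$ stays above $-g(t)$ through time $n$. This random walk has the law of $\mathcal W$ at integer times. □

**Remark 2.** The incremental procedure still removes inferior systems. Suppose $g(t)=o(t)$, as in (10). The set $Q(t)$ eventually equals some $Q_\infty$, and the strong law gives

$$\frac{S_j^\circ(t)}t\longrightarrow\mu_j-\frac1{|Q_\infty|}\sum_{\ell\in Q_\infty}\mu_\ell\quad\text{almost surely}.$$

This limit cannot be negative for $j\in Q_\infty$, so all permanent survivors have the same mean. If a best system survives, every inferior system is therefore eliminated. However, $A$ retains the early output of discarded systems, so it may rise more slowly than $m$.

### 5.2. EFER with the Original Standard and a Wider Boundary

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We use the Gaussian isoperimetric inequality (Borell 1975, Sudakov and Tsirel'son 1978) in the following form. If $\xi$ is a standard normal vector, $F$ is 1-Lipschitz, and $\Pr\{F(\xi)\le z\}\ge\Phi(z)$, then $\Pr\{F(\xi)\le u\}\ge\Phi(u)$ for every $u\ge z$.

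**Theorem 3.** *Let Assumptions 1–3 hold with $\alpha<1/2$, and put $z=\Phi^{-1}(1-\alpha)$. Choose $v>1$ and $\varepsilon>0$, and let*

$$b=1-\Phi(vz)+\frac{\varphi(vz)}{\varepsilon z}.$$

*Run the original procedure (2)–(3) with boundary $(v+\varepsilon)g$. Then:*

(a) *$\mathrm{EFER}\le b$ for every $k$.*

(b) *If $b<1$, then $\limsup_{k\to\infty}\mathrm{EFER}\le1-\Phi(vz)<\alpha$.*

**Proof.** All suprema are over $t=0,1,2,\ldots$. Let $\overline{\mathcal W}$ be the average of all $k$ Brownian motions, including those of eliminated systems. Define

$$D_j=\mathcal W_j-\overline{\mathcal W},\qquad V_j=\sup_t\frac{-D_j(t)}{g(t)}\ge0,\qquad H=\{j:V_j\ge v\}.$$

Because $\sum_jD_j=0$,

$$S_i(t)=D_i(t)+\frac1{|Q(t)|}\sum_{j\notin Q(t)}D_j(t)\ge-g(t)\Bigl(V_i+\frac1{|Q(t)|}\sum_{j\notin Q(t)}V_j\Bigr). \tag{11}$$

Put $f(x)=(1+x/\varepsilon)\mathbf 1\{x\ge v\}$ and $X=\sum_jf(V_j)$. Suppose $X<k$, which means that $\sum_{j\in H}V_j<\varepsilon(k-|H|)$. If only members of $H$ have been eliminated before $t$, then (11) gives $S_i(t)>-(v+\varepsilon)g(t)$ for every $i\notin H$. By induction, only members of $H$ are ever eliminated.

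Since $|H|\le X$, and at most $k$ systems are eliminated in any case, symmetry yields

$$\mathrm{EFER}\le\mathrm E f(V_1),\qquad \mathrm{EFER}\le\Pr\{V_1\ge v\}+\Pr\{X\ge k\}. \tag{12}$$

Now let $V=\sup_t[-\mathcal W(t)/g(t)]$, so that $V_1$ has the law of $\sqrt{1-1/k}\,V$. Applying (1) at a single time gives $g(t)\ge z\sqrt t$. Thus $z\max_{t\le n}[-\mathcal W(t)/g(t)]$ is a 1-Lipschitz function of the first $n$ increments. By (1), it is at most $z$ with probability at least $\Phi(z)$. Applying the isoperimetric inequality, letting $n\to\infty$, and using the continuity of $\Phi$, we obtain

$$\Pr\{V_1\ge x\}\le\Pr\{V\ge x\}\le1-\Phi(xz),\qquad x>1. \tag{13}$$

The function $f$ is nondecreasing and vanishes below $v$. Hence, for a standard normal $Z$,

$$\mathrm Ef(V_1)\le\mathrm Ef(V)\le\mathrm Ef(Z/z)=b.$$

This proves (a).

For (b), note that $V_j\le V_j'+U$, where

$$V_j'=\sup_t\frac{-\mathcal W_j(t)}{g(t)},\qquad U=\sup_t\frac{\overline{\mathcal W}(t)}{g(t)}.$$

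The $V_j'$ are independent copies of $V$, and $U$ has the law of $V/\sqrt k$. By (13), $V$ is integrable. Since $f$ is right continuous and $b<1$, dominated convergence gives an $\eta>0$ with $\mathrm Ef(V+\eta)<1$. By the law of large numbers,

$$\Pr\{X\ge k\}\le\Pr\{U>\eta\}+\Pr\Bigl\{\frac1k\sum_jf(V_j'+\eta)\ge1\Bigr\}\longrightarrow0.$$

Now apply (12) and (13). □

**Remark 3.** For every $\alpha<1/2$, taking $v$ large makes $b\le\alpha$. For $\alpha=0.05$, the choice $v=1.5$, $\varepsilon=0.3$ gives $b<0.046$, so the boundary $1.8g$ is valid for every $k$. For fixed $v$ and $\varepsilon$, we have $b/\alpha\to0$ as $\alpha\to0$, so the factor needed for all $k$ tends to one.

Taking $v$ close to one in (b) shows that any factor exceeding

$$1+\frac{\varphi(z)}{z(1-\alpha)}$$

is valid for all sufficiently large $k$. At $\alpha=0.05$, this threshold is approximately $1.066$. By Theorem 1, the factor one is not valid in general.

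## 6. Concluding Remarks

The published guarantee cannot be proved as stated, because recomputing the survivors' average after eliminations introduces an upward shift that persists for large $k$. Removing that shift restores the level $\alpha$ with the original boundary, and the proof reduces to comparing two recursions. Keeping the shift is also possible, at the price of a wider boundary.

Our counterexample does not contradict the experiments of Pei et al. (2022). It uses many tied systems, frequent inspection relative to the output variance, and an exactly calibrated boundary. We have not determined the largest possible excess over $\alpha$, the smallest valid widening factor, or the sampling cost of the incremental standard.
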